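\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[onehalfspacing]{setspace}
\usepackage[margin=1.3in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\T}{\mathcal{T}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\ep}{\varepsilon}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\df}[1]{\textit{#1}}

\begin{document}
\title{Falsifiability and Preference Identification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An experimenter observes finitely many binary choices and fits a preference drawn from a theory. We ask which theories guarantee that every fit predicts well. For theories that are closed under mixing with a fixed alternative, we prove a zero--one law. If a single dataset robustly refutes the theory, then all rationalizations converge at a polynomial rate, and a polynomial rate remains available when the subject makes mistakes. Otherwise the theory contains preferences that approach total indifference, and recovery fails. Convergence is measured by the probability of mispredicting a choice. No monotonicity, compactness or bound on VC dimension is imposed on the theory. For arbitrary theories, we show that recovery under small misspecification is equivalent to falsifiability within every closed set of positive measure, and that it follows from any semialgebraic axiom that can be tested in every region.
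\end{abstract}
\maketitle

\section{Introduction}

An experimenter who wants to know a subject's preference over a set $X$ has two things to work with. One is a finite list of choices that the subject has made between pairs of alternatives. The other is a theory, meaning a class of preferences that she is willing to entertain. She picks a member of the theory that agrees with the choices, and uses it to predict choices that she has not seen. What must the theory assume for these predictions to become accurate as the data accumulate?

Chambers, Echenique and Lambert (2018) show that it must assume something. If all continuous preferences are allowed, the subject's choices have rationalizations that converge to total indifference. They exclude this outcome by imposing monotonicity, and later (2021) by requiring the theory to be a closed set of locally strict preferences. These are sufficient conditions. They leave open whether the collapse to indifference is one of many ways in which recovery can fail, and where the line between adequate and inadequate theories lies.

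An example shows that the line is not where one might expect. Let $X=[0,1]^2$ and compare two theories. In the first, $x_1$ is money, and utility is quasilinear and analytic. In the second, the subject values an alternative by the largest of three strictly concave utilities. The first theory looks the more disciplined. But it contains the utility $x_1+M\sin(Mx_2)$, whose zero set passes close to every alternative when $M$ is large. That utility rationalizes anything observed on its zero set. The second theory has no objective direction of improvement. Its closure contains relations that are not locally strict, because one of the three utilities can produce a narrow spike. Yet all of its rationalizations predict well in large experiments. The difference is that only the second theory can be refuted by data whose alternatives need not be placed with perfect precision.

We show that this is the only difference that matters. The results fall into three groups.

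The first concerns theories that are \df{mixture closed}: if a preference belongs to the theory, then so does the preference obtained by mixing every alternative with a fixed one. Monotonicity, convexity, betweenness and separability all define such theories. Theorem~\ref{thm:main} states that a mixture-closed theory recovers preferences if and only if it is falsifiable. One refuting dataset is enough, whatever restriction it violates. Equivalently, the collapse to total indifference is the only obstruction to recovery. There is also no middle ground: the worst-case error either stays bounded away from zero or vanishes at a polynomial rate.

The second group draws out what falsifiability delivers. The data determine a limiting utility, even if no underlying preference is postulated. Limits in the topology of closed convergence differ from a locally strict true preference only on a thin set. When the subject makes mistakes, the Kemeny-minimizing estimator converges at a polynomial rate, which cannot be improved in general. If the theory does not depend on how each attribute is scaled, then any testable restriction gives the same exponent as monotonicity.

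The third group drops mixture closure. For an arbitrary theory, on a general space of alternatives, recovery that withstands small misspecification is equivalent to falsifiability within every closed set of positive measure. This condition holds whenever the theory obeys a semialgebraic axiom that can be tested in every open set.

After reviewing the literature, we set up the model in Section~\ref{sec:model}. Section~\ref{sec:results} states the results for mixture-closed theories, and Section~\ref{sec:discussion} discusses applications and assumptions. Section~\ref{sec:general} treats general theories. Proofs are in the appendices.

\subsection*{Literature Review}
The closest work is that of Chambers, Echenique and Lambert (2018, 2021, 2023), from which we take the model and the estimator. They obtain closed convergence under sufficient conditions, and statistical rates in terms of VC dimension. We obtain conditions that are also necessary, and rates for theories of infinite VC dimension. To do so we use transitivity, which their 2021 paper does not need, and we allow errors on a small set of pairs. Section~\ref{sec:convergence} explains why the latter is unavoidable. The study of limits of rationalizations goes back to Mas-Colell (1978), who works with demand data.

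Revealed preference theory, from Afriat (1967) to Chambers, Echenique and Shmaya (2014) and Quah and Tang (2026), describes the datasets that refute a theory. Our results say that the mere existence of such datasets settles the question of estimation.

Falsifiability has long been linked to learning; see Vapnik (1998) and Balduzzi (2014). There the hypothesis is a limit on how well a theory fits large samples. Basu and Echenique (2020) measure the falsifiability of decision theories by VC dimension, and show that it is infinite for max-min expected utility with three states. So a theory can be refutable without being learnable uniformly over all sampling distributions. We fix the sampling distribution, and our hypothesis concerns one finite dataset. Theorem~\ref{thm:general} is an ordinal and topological counterpart of Talagrand's (1987) characterization of Glivenko--Cantelli classes by shattering on sets of positive measure. In combinatorics, Garbe, Hladk\'y, Kun and Pek\'arkov\'a (2022) also derive structure from one forbidden ranking, for limits of permutations.

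The proofs borrow several tools. That porous sets have less than full dimension is classical (see Luukkainen, 1998). The statistical bounds use bracketing under a margin condition, as in Massart and N\'ed\'elec (2006), and the lower-bound method of Assouad (1983). We also use the theorem of Marcus and Tardos (2004) as extended by Klazar and Marcus (2007), the hole-filling iteration of Widman (1971), and the sets of Behrend (1946).

\section{Model}\label{sec:model}

\subsection{Basic definitions and notational conventions}

Until Section~\ref{sec:general}, the set of alternatives $X\subseteq[0,1]^d$ is compact and convex, with nonempty interior. It could be a box of consumption bundles or monetary acts, or the set of lotteries over $d+1$ prizes. Distances are in the sup norm, $\mu$ is the uniform probability on $X$, and $\mu^2=\mu\otimes\mu$. We write $B(A,h)$ for the set of points of $X$ at distance less than $h$ from $A$, and $B(x,h)$ when $A=\{x\}$. The same notation is used in $X\times X$, with the maximum of the two distances. The letters $C$ and $c$ in estimates denote positive constants that may depend on $X$ and on the theory.

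A \df{preference} is a complete and transitive relation $\succeq$ that is closed in $X\times X$. Every preference has a continuous utility (Debreu, 1954). An \df{indifference set} is a set of the form $\{x:x\sim z\}$, and \df{total indifference} is the preference $X\times X$. A closed relation is \df{locally strict} if it is the closure of its strict part (Border and Segal, 1994). Since $X$ is compact, \df{closed convergence} is convergence in the Hausdorff metric on closed subsets of $X\times X$.

The \df{disagreement} between two preferences is
\[
\kappa(\succeq,\succeq')=1-\mu^2\{(x,y): x\succ y\text{ and }x\succ' y,\ \text{ or }\ y\succ x\text{ and }y\succ' x\}.
\]
It is the probability that they permit different choices from a random pair. It satisfies the triangle inequality, and it is the Kendall distance when ties have probability zero.

\subsection{The model}

An \df{experiment} is a finite collection of pairs of alternatives. Its outcome is a \df{dataset}: a finite set $D\subseteq X\times X$, where $(x,y)\in D$ records that $x$ was chosen when $y$ was available. A preference \df{rationalizes} $D$ if $D\subseteq{\succeq}$. This is weak rationalization, so an observed choice may reflect indifference.

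A dataset, or the experiment behind it, is \df{$h$-fine} if for all $x,y\in X$ it compares some $x'\in B(x,h)$ with some $y'\in B(y,h)$. Growing experiments that eventually compare all pairs from a dense set are $h$-fine for $h$ tending to zero.

A \df{theory} is a nonempty set $\T$ of preferences. Its \df{error} is
\[
e_\T(h)=\sup\{\kappa(\succeq,\succeq'):\ \succeq,\succeq'\in\T\text{ rationalize a common $h$-fine dataset}\}.
\]
The theory is \df{recoverable} if $e_\T(h)\to0$ as $h\to0$. If the subject's preference belongs to $\T$, then $e_\T(h)$ bounds the prediction error of every rationalization in $\T$, in every $h$-fine experiment.

A dataset \df{robustly refutes} $\T$ if, for some $\eta>0$, no member of $\T$ rationalizes any dataset obtained from it by moving each alternative by less than $\eta$. The theory is \df{falsifiable} if some dataset robustly refutes it. By Lemma~\ref{lem:refute}, the dataset can then be taken to be acyclic, so the theory is refuted by rational behavior.

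Given $z\in X$ and $\lambda\in(0,1]$, a preference $\succeq$ induces a preference $\succeq'$ by
\[
x\succeq' y\iff \lambda x+(1-\lambda)z\ \succeq\ \lambda y+(1-\lambda)z.
\]
The theory is \df{mixture closed} if $\succeq'\in\T$ whenever $\succeq\in\T$. The independence axiom would require $\succeq'=\succeq$. Mixture closure only requires that the theory still apply when the subject's choice is implemented with probability $\lambda$, or when stakes are scaled down around a background endowment.

\section{Results}\label{sec:results}

\subsection{Motivation}

Choices among alternatives in one indifference set are rationalized no matter what they are. A theory should therefore be uninformative when its indifference sets can spread out over $X$. We measure their spread by
\[
\omega_\T(h)=\sup\{\mu(B(I,h)): I\text{ is an indifference set of a member of }\T\}.
\]
Say that $\T$ \df{has exponent} $\alpha>0$ if $\omega_\T(h)\le Ch^\alpha$ for all $h>0$.

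A robustly refuting dataset cannot lie close to an indifference set, so every indifference set has a hole of a definite size. Mixture closure reproduces the hole in every region and at every scale. This forces indifference sets to be thin. Transitivity then turns a bound on single indifference sets into a bound on the set of pairs that the data leave unsettled.

\subsection{A zero--one law}

\begin{theorem}\label{thm:main}
Let $\T$ be mixture closed. The following statements are equivalent.
\begin{enumerate}
\item $\T$ is falsifiable.
\item No sequence in $\T$ converges to total indifference in the topology of closed convergence.
\item $\T$ is recoverable.
\item For some $\alpha>0$, $\T$ has exponent $\alpha$ and $e_\T(h)\le Ch^\alpha$ for all $h>0$.
\end{enumerate}
If these statements fail, then for every $h>0$ there is an $h$-fine experiment all of whose outcomes are rationalized by one and the same member of $\T$.
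\end{theorem}

The proof is in Appendix~\ref{app:main}, and gives an explicit exponent. Statement (4) passes to subsets, so it holds for any theory contained in a falsifiable mixture-closed theory. The next two results apply to every theory that has an exponent.

\subsection{Closed convergence and utility functions}

The \df{quantile utility} of $\succeq$ is $u_\succeq(x)=\mu\{y:x\succeq y\}$. When indifference sets are null, it is a continuous representation of $\succeq$ and is uniformly distributed on $[0,1]$.

\begin{theorem}\label{thm:limits}
Let $\T$ have exponent $\alpha$. Let $D_1\subseteq D_2\subseteq\cdots$ be datasets, where $D_k$ is $h_k$-fine and $h_k\to0$, and let $\succeq_k\in\T$ rationalize $D_k$.
\begin{enumerate}
\item There is a measurable $u:X\to[0,1]$, determined almost everywhere by the data alone, such that
\[
\int|u_{\succeq_k}-u|\,d\mu\le Ch_k^\alpha\qquad\text{and}\qquad\kappa(\succeq_k,\succeq_u)\le Ch_k^\alpha,
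\]
where $\succeq_u$ is the weak order represented by $u$.
\item Suppose that a locally strict preference $\succeq^*$, not necessarily in $\T$, rationalizes every $D_k$. Let $R$ be the limit of a subsequence of $(\succeq_k)$ in the topology of closed convergence. Then ${\succeq^*}\subseteq R$, the closure of the strict part of $R$ is $\succeq^*$, and
\[
\mu^2\big(B(R\setminus{\succeq^*},r)\big)\le Cr^\alpha\quad\text{for all }r>0.
\]
\end{enumerate}
\end{theorem}

Part (1) does not postulate a data-generating preference. By part (2), every limit point reveals $\succeq^*$ exactly. In particular, if all limits of members of $\T$ are locally strict, then $\succeq_k\to\succeq^*$, which is the conclusion of Chambers, Echenique and Lambert (2021).

\subsection{Mistakes}

Suppose that $n$ pairs are drawn independently from $\mu^2$. Given the pairs, the subject answers independently. He chooses the alternative that is better for $\succeq^*$ with probability at least $1/2+\gamma$, where $\gamma\in(0,1/2]$. The probability may otherwise vary with the pair. A \df{Kemeny-minimizing estimator} is a member of $\T$ that minimizes the number of observations in which it strictly prefers the rejected alternative.

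\begin{theorem}\label{thm:noise}
Let $\T$ have exponent $\alpha$.
\begin{enumerate}
\item If $\succeq^*\in\T$ and $\delta\in(0,1)$, then with probability at least $1-\delta$ every Kemeny-minimizing estimator $\succeq_n$ satisfies
\[
\kappa(\succeq_n,\succeq^*)\le\frac{C}{\gamma^2}\left(n^{-\alpha/(d+\alpha)}+\frac{\log(1/\delta)}{n}\right).
\]
\item If instead the subject chooses by tossing a fair coin, the probability that some member of $\T$ rationalizes his choices is at most $2^{-n}\exp\big(Cn^{d/(d+\alpha)}\big)$.
\end{enumerate}
\end{theorem}

Part (2) concerns power in the sense of Bronars (1987). A mixture-closed theory that robustly rules out one dataset has, to first order in the exponent, the power of a theory with a single strict ranking.

\subsection{The size of the exponent}

No theory has an exponent above one, because an indifference set at an intermediate utility level separates two open sets. A stronger invariance guarantees this best value. Let $X=[0,1]^d$, and call $\T$ \df{unit free} if, whenever $u$ represents a member of $\T$, so does $u(\varphi_1(x_1),\dots,\varphi_d(x_d))$ for all continuous and strictly increasing $\varphi_j:[0,1]\to[0,1]$. Monotone preferences are the leading example.

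\begin{theorem}\label{thm:unitfree}
Let $\T$ be unit free. Suppose that no member of $\T$ rationalizes a certain dataset, in which any two distinct alternatives differ in every coordinate. Then $\T$ has exponent one.
\end{theorem}

Under mixture closure alone, the exponent can be arbitrarily small, and the rates in Theorems~\ref{thm:main} and~\ref{thm:noise} are optimal.

\begin{proposition}\label{prop:sharp}
Let $X=[0,1]^d$. For every $\alpha$ in a dense subset of $(0,1)$, there is a mixture-closed theory with exponent $\alpha$ such that $e_\T(h)\ge ch^\alpha$ for all $h\le1$. Moreover, every estimator based on $n$ random pairs has expected disagreement at least $cn^{-\alpha/(d+\alpha)}$ with some $\succeq^*\in\T$, even if the subject makes no mistakes.
\end{proposition}

\section{Discussion}\label{sec:discussion}

\subsection{Applications}

To apply Theorem~\ref{thm:main}, it suffices to exhibit one dataset.

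\emph{Monotonicity in an unknown direction.} Suppose that each subject strictly prefers moves into some open circular cone. The cone is unknown, but its aperture is bounded below. The theory is robustly refuted when a point is chosen over every point of a fine net on a sphere around it. Strict monotonicity is a special case.

\emph{Convexity.} Strictly convex preferences are robustly refuted when every vertex of a simplex is chosen over its barycenter. This covers spatial voting, and strictly convex preferences over lotteries on objects that have no agreed ranking. In neither setting is there an objective order.

\emph{Multiple selves.} Let $\T$ have exponent $\alpha$. Consider the utilities built, using maxima and minima, from at most $p$ continuous representations of members of $\T$. Each of their indifference sets lies in the union of $p$ indifference sets of members of $\T$. So the enlarged theory also has exponent $\alpha$. This covers the second theory of the introduction.

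\subsection{On robust refutation}

The utility $x_1+M\sin(Mx_2)$ is increasing in money, quasilinear, additively separable and analytic. Each of these properties defines a mixture-closed theory, and by Theorem~\ref{thm:main} none of these theories is recoverable. Some of them can be refuted exactly. A subject refutes the first by choosing less money over more while $x_2$ is held fixed. But that test loses its force if $x_2$ varies at all. So robustness cannot be removed from the definition of falsifiability.

\subsection{Mixture closure and transitivity}

Both assumptions are needed in Theorem~\ref{thm:main}. The preferences on $[0,1]$ that are strictly increasing on $[0,1/2]$ form a falsifiable theory that says nothing about $(1/2,1]$. For transitivity, consider the complete and closed relations on $[0,1]$ such that $x\succ y$ whenever $y<x\le y+1/2$. This class is mixture closed and falsifiable. But it places no restriction on distant pairs, and so it is not recoverable.

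\subsection{The notion of convergence}\label{sec:convergence}

The exceptional set in Theorem~\ref{thm:limits} cannot be removed. The following example is from Chambers, Echenique and Lambert (2021). Let $X=[0,1]$, let the subject prefer larger numbers, and suppose that $0$ is never offered. Let $u_k$ be piecewise linear, with $u_k(0)=u_k(1)=1$ and $u_k(1/k)=0$. For large $k$ it rationalizes any given finite part of the data, but the limit ranks $0$ weakly above everything. All these preferences are strictly quasiconvex, and such preferences form a falsifiable mixture-closed theory. The limit is wrong about a single alternative. Theorem~\ref{thm:limits} shows that a falsifiable mixture-closed theory can only make errors of this thin kind.

\section{General Results}\label{sec:general}

\subsection{Arbitrary theories}

In this subsection, $X$ is any compact metric space whose open balls are connected, and $\mu$ is any nonatomic Borel probability on $X$. An example is the space of Anscombe--Aumann acts $\Delta([a,b])^\Omega$, with $\Omega$ finite and the Wasserstein metric. All definitions other than mixture closure carry over.

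Say that $\T$ is \df{falsifiable within} $E\subseteq X$ if it is robustly refuted by a dataset whose alternatives lie in $E$. Define $e^+_\T(h)$ in the same way as $e_\T(h)$, but allow each of the two preferences to be at Hausdorff distance less than $h$ from some member of $\T$. This is the error of an experimenter whose theory is only approximately true. Clearly $e_\T\le e^+_\T$.

\begin{theorem}\label{thm:general}
For every theory $\T$ and every $h>0$,
\[
\tfrac12\,\omega_\T(h)^2\ \le\ e_\T^+(h)\ \le\ 4\,\omega_\T(4h).
\]
Moreover, $e^+_\T(h)\to0$ as $h\to0$ if and only if $\T$ is falsifiable within every closed set of positive measure.
\end{theorem}

Combining this with Theorem~\ref{thm:main}, the polynomial rate for mixture-closed theories also holds for $e^+_\T$.

\subsection{Algebraic axioms}

Sets of positive measure can be irregular, which makes the condition in Theorem~\ref{thm:general} hard to check. For axioms written with polynomial inequalities, it suffices to check open sets. Return to the setting of Section~\ref{sec:model}, and let $X$ be semialgebraic, as boxes and simplices are.

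An \df{algebraic axiom} consists of a semialgebraic set $S\subseteq X^k$ and a set $G$ of ordered pairs of indices in $\{1,\dots,k\}$. A preference \df{obeys} the axiom if there is no $(x^1,\dots,x^k)\in S$ with $x^i\succeq x^j$ for all $(i,j)\in G$. The axiom has \df{local power} if $S\cap U^k$ has positive measure for every nonempty open $U\subseteq X$.

\begin{theorem}\label{thm:algebraic}
Suppose that all members of $\T$ obey a given algebraic axiom with local power. Then $\T$ is recoverable. In fact, there is $\beta>0$ such that $e^+_\T(h)\le C(\log(1/h))^{-\beta}$ for all $h\le1/2$.
\end{theorem}

For example, on $[0,1]^2$ one may require that $x\succ y$ whenever $x_1-y_1>\sqrt{|x_2-y_2|}$. No falsifiable mixture-closed theory contains all the preferences that obey this axiom. Indeed, $x_1+\sin(Mx_2)/(2\sqrt M)$ obeys it, and mixing with the origin at $\lambda=M^{-3/4}$ gives preferences that approach total indifference.

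Without mixture closure, the polynomial rate can be lost.

\begin{proposition}\label{prop:behrend}
There is an algebraic axiom on $[0,1]$, with local power, such that the theory of all preferences obeying it satisfies $e_\T(h)\ge\exp\big(-C\sqrt{\log(1/h)}\big)$ along a sequence $h\to0$.
\end{proposition}

We do not know where the slowest possible rate lies between these two bounds.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Afriat, S. N. (1967): ``The construction of utility functions from expenditure data,'' \emph{International Economic Review}, 8, 67--77.

Assouad, P. (1983): ``Deux remarques sur l'estimation,'' \emph{Comptes Rendus de l'Acad\'emie des Sciences, S\'erie I}, 296, 1021--1024.

Balduzzi, D. (2014): ``Falsifiable implies learnable,'' arXiv:1408.6618.

Basu, P. and F. Echenique (2020): ``On the falsifiability and learnability of decision theories,'' \emph{Theoretical Economics}, 15, 1279--1305.

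Behrend, F. A. (1946): ``On sets of integers which contain no three terms in arithmetical progression,'' \emph{Proceedings of the National Academy of Sciences}, 32, 331--332.

Bochnak, J., M. Coste and M.-F. Roy (1998): \emph{Real Algebraic Geometry}, Springer.

Border, K. C. and U. Segal (1994): ``Dynamic consistency implies approximately expected utility preferences,'' \emph{Journal of Economic Theory}, 63, 170--188.

Bronars, S. G. (1987): ``The power of nonparametric tests of preference maximization,'' \emph{Econometrica}, 55, 693--698.

Chambers, C. P., F. Echenique and N. S. Lambert (2018): ``Preference identification,'' arXiv:1807.11585.

Chambers, C. P., F. Echenique and N. S. Lambert (2021): ``Recovering preferences from finite data,'' \emph{Econometrica}, 89, 1633--1664.

Chambers, C. P., F. Echenique and N. S. Lambert (2023): ``Recovering utility,'' arXiv:2301.11492.

Chambers, C. P., F. Echenique and E. Shmaya (2014): ``The axiomatic structure of empirical content,'' \emph{American Economic Review}, 104, 2303--2319.

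Debreu, G. (1954): ``Representation of a preference ordering by a numerical function,'' in \emph{Decision Processes}, Wiley, 159--165.

Garbe, F., J. Hladk\'y, G. Kun and K. Pek\'arkov\'a (2022): ``On pattern-avoiding permutons,'' arXiv:2208.12712.

Klazar, M. and A. Marcus (2007): ``Extensions of the linear bound in the F\"uredi--Hajnal conjecture,'' \emph{Advances in Applied Mathematics}, 38, 258--266.

Luukkainen, J. (1998): ``Assouad dimension: antifractal metrization, porous sets, and homogeneous measures,'' \emph{Journal of the Korean Mathematical Society}, 35, 23--76.

Marcus, A. and G. Tardos (2004): ``Excluded permutation matrices and the Stanley--Wilf conjecture,'' \emph{Journal of Combinatorial Theory A}, 107, 153--160.

Mas-Colell, A. (1978): ``On revealed preference analysis,'' \emph{Review of Economic Studies}, 45, 121--131.

Massart, P. and \'E. N\'ed\'elec (2006): ``Risk bounds for statistical learning,'' \emph{Annals of Statistics}, 34, 2326--2366.

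Quah, J. K.-H. and R. Tang (2026): ``Revealed convex preference,'' arXiv:2610.34771.

Talagrand, M. (1987): ``The Glivenko--Cantelli problem,'' \emph{Annals of Probability}, 15, 837--870.

van den Dries, L. (1998): \emph{Tame Topology and O-minimal Structures}, Cambridge University Press.

Vapnik, V. N. (1998): \emph{Statistical Learning Theory}, Wiley.

Widman, K.-O. (1971): ``H\"older continuity of solutions of elliptic systems,'' \emph{Manuscripta Mathematica}, 5, 299--308.
\par}

\appendix

\section{Proof of Theorem~\ref{thm:general}}\label{app:general}

This appendix uses only that $X$ is compact metric with connected open balls, and that $\mu$ is nonatomic. Throughout, $u$ is a continuous utility for the preference under discussion, so $u(B(x,h))$ is an interval. Indifference sets are those of members of $\T$. We begin with two lemmas.

\begin{lemma}\label{lem:refute}
Let $E\subseteq X$ be closed and nonempty.
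\begin{enumerate}
\item If for every $\eta>0$ some indifference set $I$ satisfies $E\subseteq B(I,\eta)$, then $\T$ is not falsifiable within $E$.
\item If this hypothesis fails and $E$ has no isolated points, then $\T$ is robustly refuted by an acyclic dataset with alternatives in $E$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), move each alternative of a given dataset into $I$. The resulting dataset is rationalized.

For (2), fix $\eta$ such that no indifference set has $E\subseteq B(I,\eta)$. Cover $E$ by balls $B(z_i,\eta/3)$, $i=1,\dots,N$, with $z_i\in E$. Choose $2N$ distinct points $a_i,b_i\in E\cap B(z_i,\eta/3)$. Let $D$ record that each $a_i$ is chosen over each $b_j$. This dataset is acyclic. Suppose that a member of $\T$ rationalizes it after the points are moved, by less than $\eta/3$, to $a_i'$ and $b_i'$. Let $v=\min_i u(a_i')$. Then $u(b_i')\le v\le u(a_i')$ for all $i$. So $I=\{u=v\}$ meets every ball $B(z_i,2\eta/3)$, and $E\subseteq B(I,\eta)$. This is a contradiction.
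\end{proof}

Let $A_h(\succeq)$ be the open set of pairs $(x,y)$ such that $u(B(x,h))$ and $u(B(y,h))$ intersect. If $(x,y)\notin A_h(\succeq)$, then one of the two balls is ranked strictly above the other.

\begin{lemma}\label{lem:ambiguous}
If $\succeq\in\T$, then $\mu^2(A_h(\succeq))\le2\,\omega_\T(2h)$.
\end{lemma}

\begin{proof}
Let $a(x)$ and $b(x)$ be the infimum and supremum of $u$ on $B(x,h)$. These functions are semicontinuous, hence measurable. Both values are attained on the closure of the ball, so $[a(x),b(x)]\subseteq u(B(x,2h))$. If $(x,y)\in A_h(\succeq)$, then $a(y)\in[a(x),b(x)]$ or $a(x)\in[a(y),b(y)]$. For fixed $y$, every $x$ satisfying the first condition lies in $B(I,2h)$, where $I=\{u=a(y)\}$. The second condition is symmetric. The bound follows from Fubini's theorem.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
\emph{Upper bound.} Let $\succeq_1$ and $\succeq_2$ rationalize an $h$-fine dataset $D$. Suppose that ${\succeq_1}\subseteq B(\succeq,h)$ and ${\succeq_2}\subseteq B(\succeq',h)$, with $\succeq,\succeq'\in\T$. Take $(x,y)\notin A_{2h}(\succeq)\cup A_{2h}(\succeq')$, and say that $\succeq$ ranks $B(x,2h)$ strictly above $B(y,2h)$. Then $B(y,h)\times B(x,h)$ is disjoint from $B(\succeq,h)$. So $\succeq_1$ ranks $B(x,h)$ strictly above $B(y,h)$. By the same argument, $\succeq_2$ ranks one of these two balls strictly above the other. The dataset contains a comparison between the balls, and both preferences rationalize it, so they rank the balls in the same way. By Lemma~\ref{lem:ambiguous}, $\kappa(\succeq_1,\succeq_2)\le4\omega_\T(4h)$.

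\emph{Lower bound.} Let $\succeq\in\T$, let $I=\{u=v\}$ be one of its indifference sets, and let $W=B(I,h)$. By compactness there is a finite $F\subseteq X$ such that $D={\succeq}\cap(F\times F)$ satisfies ${\succeq}\subseteq B(D,h)$. Since $\succeq$ is complete, $D$ is $h$-fine. Since $\mu$ is nonatomic and regular, $W\setminus F$ contains disjoint compact sets $K_1$ and $K_2$ whose measures are as close to $\mu(W)/2$ as we wish.

Choose a continuous $\phi:X\to[0,1]$ equal to $0$ on $K_1\cup K_2$ and to $1$ on $F\cup(X\setminus W)$. Choose a continuous $\psi$ equal to $1$ on $K_1$, to $-1$ on $K_2$, and to $0$ on $F$. Let $\succeq_\tau$ be represented by
\[
u_\tau=v+\phi\cdot(u-v)+\tau\psi.
\]
As $u_\tau=u$ on $F$, the preference $\succeq_\tau$ rationalizes $D$, and ${\succeq}\subseteq B(\succeq_\tau,h)$.

For $x\in W$, the value $u_0(x)$ lies between $v$ and $u(x)$, and for $x\notin W$ it equals $u(x)$. In both cases $u_0(x)\in u(B(x,h))$. Hence ${\succeq_0}\subseteq B(\succeq,h)$. Thus $u_0(x)-u_0(y)$ is negative on the compact complement of $B(\succeq,h)$, and the same is true of $u_\tau(x)-u_\tau(y)$ for small $|\tau|$. For such $\tau\neq0$, both $\succeq_\tau$ and $\succeq_{-\tau}$ are at Hausdorff distance less than $h$ from $\succeq$. They rank $K_1$ and $K_2$ in opposite ways. So $e_\T^+(h)\ge2\mu(K_1)\mu(K_2)$, which proves the bound.

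\emph{Equivalence.} By the two bounds, $e^+_\T(h)\to0$ if and only if $\omega_\T(h)\to0$. Suppose that $\omega_\T(h)\to0$, and let $E$ be closed with $\mu(E)>0$. Replace $E$ by the support of the restriction of $\mu$ to $E$. This set has the same measure and no isolated points. If $\omega_\T(\eta)<\mu(E)$, no indifference set has $E\subseteq B(I,\eta)$. By Lemma~\ref{lem:refute}, $\T$ is falsifiable within $E$.

Conversely, suppose that $\omega_\T(h)>w>0$ for all $h$. Choose indifference sets $I_k$ with $\mu(B(I_k,1/k))>w$. Along a subsequence, they converge in the Hausdorff metric to a closed set $E$. For each $\eta>0$ and large $k$ in the subsequence, we have $B(I_k,1/k)\subseteq B(E,\eta)$ and $E\subseteq B(I_k,\eta)$. The first inclusion gives $\mu(E)\ge w$. By Lemma~\ref{lem:refute}, the second shows that $\T$ is not falsifiable within $E$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

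By Lemma~\ref{lem:refute}, $\T$ fails to be falsifiable if and only if
\begin{equation}\label{eq:dense}
\text{for every $\eta>0$, some indifference set $I$ has $B(I,\eta)=X$.}\tag{$*$}
\end{equation}

\emph{(1) is equivalent to (2).} If $B(I,\eta)=X$, the preference contains $I\times I$, so it is within $\eta$ of total indifference. Conversely, let $\succeq$ be at distance less than $\eta$ from total indifference. For all $x$ and $y$, the difference $u(x')-u(y')$ takes a nonnegative and a nonpositive value on the connected set $B(x,\eta)\times B(y,\eta)$, so it vanishes there. Thus the intervals $u(B(x,\eta))$ intersect pairwise. Cover $X$ by finitely many of these balls. Finitely many pairwise intersecting intervals have a common point $v$, and then $I=\{u=v\}$ has $B(I,2\eta)=X$.

\emph{(1) implies (4).} Fix $\eta\le1$ such that every indifference set misses some ball $B(x,\eta)$. Let $Q_0\subseteq X$ be a cube of side $\rho$; all cubes are closed and parallel to the axes. The ball $B(x,\eta)$ contains the cube $(1-\eta/2)x+(\eta/2)Q_0$, of side $\rho\eta/2$. Let $m_0=\lceil4/(\rho\eta)\rceil$, and divide $[0,1]^d$ into $m_0^d$ equal cells. Any cube of side $\rho\eta/2$ in $[0,1]^d$ contains a cell. So for every indifference set, some cell is contained in $X$ and misses that set.

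Let $m=3m_0$, and fix an indifference set $I$ of some $\succeq\in\T$. We claim that if any cube $Q\subseteq[0,1]^d$ is divided into $m^d$ equal subcubes, then one of them misses $I$. To see this, first divide $Q$ into $3^d$ equal cubes, and let $Q'$ be the middle one.

Suppose that some $p\in Q'$ is outside $X$. Take a linear function $\ell$ with $\ell(p)>\max_X\ell$. On the corner cube selected by the signs of the coefficients of $\ell$, we have $\ell\ge\ell(p)$. That corner cube misses $X$, and so do its subcubes.

Suppose instead that $Q'\subseteq X$. Let $f(x)=\lambda x+b$, with $0<\lambda\le1/3$, map $[0,1]^d$ onto $Q'$. Then $f$ is a contraction of $X$ into itself, so it has a fixed point $z\in X$, and $f(x)=\lambda x+(1-\lambda)z$. By mixture closure, $u\circ f$ represents a member of $\T$. The set $\{x\in X:f(x)\in I\}$ is empty or is an indifference set of that member. So some cell contained in $X$ misses it. The image of this cell under $f$ is one of the $m^d$ subcubes of $Q$, and it misses $I$. This proves the claim.

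By induction, at most $(m^d-1)^j$ cubes of the grid of side $m^{-j}$ meet $I$. For $h\le m^{-j}$, the set $B(I,h)$ is covered by these cubes enlarged threefold. Hence
\[
\omega_\T(h)\le\frac{3^d(1-m^{-d})^j}{\vol(X)}.
\]
So $\T$ has exponent $\alpha=-\log(1-m^{-d})/\log m$. The bound on $e_\T$ follows from Theorem~\ref{thm:general}.

\emph{(4) implies (3).} This is immediate.

\emph{(3) implies (1).} Suppose that \eqref{eq:dense} holds. For each $h$, choose $\succeq_h\in\T$ with an indifference set $I_h$ such that $B(I_h,h)=X$. By compactness, $B(F,h)=X$ for some finite $F\subseteq I_h$. The experiment that compares all pairs from $F$ is $h$-fine, and $\succeq_h$ rationalizes all of its outcomes. This proves the last assertion of the theorem. It also shows that $\kappa(\succeq,\succeq_h)\le e_\T(h)$ for every $\succeq\in\T$.

If $\T$ were recoverable, the triangle inequality would give $\kappa=0$ on $\T\times\T$. Fix $\succeq\in\T$. It is not total indifference, since $\kappa(\succeq,\succeq)=0$. As $X$ is connected, there are nonempty open sets $U$, $V$ and $W$ that $\succeq$ ranks strictly in this order. Since $\kappa(\succeq,\succeq_h)=0$ and $\succeq_h$ is closed, $\succeq_h$ ranks all of $U$ weakly above all of $V$, and all of $V$ weakly above all of $W$. For small $h$, the set $I_h$ meets both $U$ and $W$. Then $V\subseteq I_h$, and $\kappa(\succeq_h,\succeq_h)\ge\mu(V)^2>0$. This is a contradiction. \qed

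\section{Proof of Theorem~\ref{thm:limits}}

(1) Write $u_k=u_{\succeq_k}$. For $l\ge k$, both $\succeq_k$ and $\succeq_l$ rationalize $D_k$. By the definition of quantile utility and Theorem~\ref{thm:general},
\[
\int|u_k-u_l|\,d\mu\le\kappa(\succeq_k,\succeq_l)\le e_\T(h_k)\le Ch_k^\alpha.
\]
So $u_k$ converges in $L^1$ to some $u$, at the stated rate. The same bound holds if $\succeq_l$ is replaced by any other member of $\T$ that rationalizes $D_l$, so $u$ depends only on the data.

Each $u_l$ is uniformly distributed, and therefore so is $u$. If $u_l$ and $u$ do not strictly agree on $(x,y)$, then $|u(x)-u(y)|\le|u_l(x)-u(x)|+|u_l(y)-u(y)|$. By Markov's inequality, for every $\tau>0$,
\[
\kappa(\succeq_l,\succeq_u)\le2\tau+\frac2\tau\int|u_l-u|\,d\mu.
\]
Thus $\kappa(\succeq_l,\succeq_u)\to0$. The triangle inequality gives $\kappa(\succeq_k,\succeq_u)\le Ch_k^\alpha$.

(2) The relation $R$ is closed and complete, so its strict part $P$ is open. Let $\overline D$ be the closure of $\bigcup_kD_k$. Both $R$ and $\succeq^*$ contain $\overline D$. If $x\succ^*y$, then the data contain comparisons arbitrarily close to $(x,y)$, and all close enough comparisons favor the alternative near $x$. So ${\succ^*}\subseteq\overline D$. In the same way, $P\subseteq\overline D$. Using local strictness of $\succeq^*$, we get
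\[
P\subseteq{\succeq^*}\subseteq R.
\]
Hence $R\setminus{\succeq^*}$ is contained in the closed set $J=R\setminus P$ of ties of $R$.

Fix $r>0$, and take $k$ such that $\succeq_k$ is at Hausdorff distance less than $r$ from $R$. If $(x,y)\in B(J,r)$, then $u_k(x')-u_k(y')$ takes a nonnegative and a nonpositive value on $B(x,2r)\times B(y,2r)$. So $(x,y)\in A_{2r}(\succeq_k)$. By Lemma~\ref{lem:ambiguous}, $\mu^2(B(J,r))\le Cr^\alpha$.

In particular, $J$ is nowhere dense. So ${\succ^*}\setminus J$, which is contained in $P$, is dense in the open set $\succ^*$. The closure of $P$ is therefore $\succeq^*$. \qed

\section{Proof of Theorem~\ref{thm:noise}}

Fix $h\le1$. A ball $B(x,r)$ with $r\le1$ contains $(1-s)x+sX$ for all $s<r$, so it has measure at least $r^d$. In particular $\alpha\le d$.

Take a maximal set of points $z_1,\dots,z_N\in X$ at mutual distances at least $h$. The balls $B_i=B(z_i,h)$ cover $X$, and the balls of half the radius are disjoint. It follows that $N\le(2/h)^d$, that each $B_i$ meets at most $5^d$ others, and that at most $(2/h)^d\omega_\T(2h)$ of them meet any given indifference set. Fix a Borel partition of $X$ into sets $Q_i\subseteq B_i$.

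Let $\ep=h^\alpha$. For $\succeq\in\T$ with quantile utility $u$, define
\[
a_i=\Big\lfloor\inf_{B_i}u/\ep\Big\rfloor,\qquad b_i=\Big\lceil\sup_{B_i}u/\ep\Big\rceil.
\]
Call the list of intervals $[a_i,b_i]$ the \df{code} of $\succeq$. The code \df{decides} a pair in $Q_i\times Q_j$ if $[a_i,b_i]$ and $[a_j,b_j]$ are disjoint. All preferences with that code then rank the pair strictly, and in the same way.

\begin{lemma}\label{lem:codes}
The members of $\T$ have at most $\exp(Ch^{-d})$ codes. For each code, the undecided pairs have measure at most $s=Ch^\alpha$.
\end{lemma}

\begin{proof}
Let $\ell_i=b_i-a_i$. If $k$ is an integer strictly between $a_i$ and $b_i$, then $B_i$ meets $\{u=k\ep\}$. Therefore
\[
\sum_i\ell_i\le N+(1+1/\ep)(2/h)^d\omega_\T(2h)\le L,
\]
where $L$ is an integer of order $h^{-d}$. There are at most $2^{L+N}$ such lists $(\ell_i)$.

Join $i$ and $j$ when $B_i$ meets $B_j$. This graph is connected because $X$ is. Fix a rooted spanning tree. At the root, $a_i$ has at most $1+1/\ep$ possible values. Adjacent vertices have intersecting intervals. So, given the lengths and the interval of its parent $j$, the number $a_i$ has at most $1+\ell_i+\ell_j\le e^{\ell_i+\ell_j}$ possible values. The number of codes is thus at most $2^{L+N}(1+1/\ep)\exp(5^dL)$, which proves the first claim.

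If a pair in $Q_i\times Q_j$ is undecided, then $a_j\in[a_i,b_i]$ or $a_i\in[a_j,b_j]$. Fix an integer $k$, and let $x\in Q_i$ with $k\in[a_i,b_i]$. The interval $u(B_i)$ meets $((k-1)\ep,(k+1)\ep)$. So either $u(x)$ lies in that open interval, or $B_i$ meets one of the sets $\{u=(k\pm1)\ep\}$. Such $x$ have measure at most $2\ep+2\omega_\T(2h)$. The second claim follows from Fubini's theorem.
\end{proof}

To prove (1), fix a code. Let $p$ be the measure of the pairs that it decides in the direction opposite to $\succeq^*$. Every member of $\T$ with this code has disagreement at most $p+s$ with $\succeq^*$. For one observation, let
\[
Z=\mathbf 1\{\text{the code decides against the choice}\}-\mathbf 1\{\succeq^*\text{ is strictly against the choice}\}.
\]
If a Kemeny-minimizing estimator has this code, then the sum of $Z$ over the sample is at most zero.

On pairs decided in agreement with $\succeq^*$, we have $Z=0$. On pairs decided against $\succeq^*$, the conditional mean of $Z$ is at least $2\gamma$. Ties of $\succeq^*$ are null. Hence $\mathbf EZ\ge2\gamma p-s$ and $\mathbf EZ^2\le p+s$. If $p\ge s/\gamma$, then $\mathbf EZ\ge\gamma p$ and $\mathbf EZ^2\le2p$. Since $e^{-t}\le1-t+t^2$ for $|t|\le1$,
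\[
\mathbf E\,e^{-\gamma Z/4}\le1-\gamma^2p/8.
\]
So the sample sum is at most zero with probability at most $\exp(-n\gamma^2p/8)$. By a union bound over codes, with probability at least $1-\delta$ the code of every minimizer satisfies
\[
p\le\max\left\{\frac s\gamma,\ \frac{8\,(Ch^{-d}+\log(1/\delta))}{n\gamma^2}\right\}.
\]
Taking $h=n^{-1/(d+\alpha)}$ proves (1).

For (2), note that the code of a rationalizing preference never decides against an observed choice. For a fixed code, this event has probability at most $((1+s)/2)^n\le2^{-n}e^{ns}$. Sum over codes, with the same $h$. \qed

\section{Proof of Theorem~\ref{thm:unitfree} and Proposition~\ref{prop:sharp}}

\begin{proof}[Proof of Theorem~\ref{thm:unitfree}]
Write $[n]=\{1,\dots,n\}$. A \df{$d$-dimensional permutation} is a set $P\subseteq[k]^d$ whose projection on each coordinate is a bijection onto $[k]$. A set $A\subseteq[n]^d$ \df{contains} $P$ if there are strictly increasing maps $f_j:[k]\to[n]$ with $(f_1(p_1),\dots,f_d(p_d))\in A$ for all $p\in P$. Theorem 3.1 of Klazar and Marcus (2007) states that a set that does not contain $P$ has at most $C_Pn^{d-1}$ elements.

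Let $x^1,\dots,x^k$ be the distinct alternatives in the dataset. Their ranks in each coordinate define a $d$-dimensional permutation $P$. Let $I$ be an indifference set of a member of $\T$ with utility $u$. Partition $[0,1]^d$ into $n^d$ cells of side $1/n$. Let $A\subseteq[n]^d$ index the cells that meet $I$ and do not touch the boundary of the cube.

If $A$ contained $P$, there would be points $y^1,\dots,y^k\in I\cap(0,1)^d$ ordered in each coordinate in the same way as $x^1,\dots,x^k$. We could then choose continuous and strictly increasing $\varphi_j$ with $\varphi_j(x^i_j)=y^i_j$ for all $i$ and $j$. The transformed preference would belong to $\T$ and be indifferent among all the $x^i$. It would rationalize the dataset, contrary to the hypothesis.

So at most $(C_P+2d)n^{d-1}$ cells meet $I$. Therefore $\omega_\T(1/n)\le3^d(C_P+2d)/n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
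Take an integer $q\ge2$ and an odd integer $r\ge3$. Let $M=qr$ and $\alpha=\log q/\log M$. These values of $\alpha$ are dense in $(0,1)$. Let $\T$ consist of the preferences whose indifference sets have the following property, for a constant $C_0$ fixed below: for all $0<\rho\le R$, the part of the set in any cube of side $R$ can be covered by $C_0(R/\rho)^{d-\alpha}$ cubes of side $\rho$. This theory is mixture closed and has exponent $\alpha$.

\emph{A family of members.} Let $g_1:[0,1]\to[0,1]$ be continuous and linear on each of $M$ equal intervals. It starts at $0$ and traverses $[0,1/q]$ exactly $r$ times, alternately up and down. It then does the same with $[1/q,2/q]$, and so on. Obtain $g_{j+1}$ from $g_j$ by replacing each linear piece with an affine copy of $g_1$ that has the same endpoints.

Call the grid intervals of length $M^{-l}$ the intervals of generation $l$. For $l\le j$, the function $g_j$ maps each of them onto a \df{band} $[kq^{-l},(k+1)q^{-l}]$. Within an interval of generation $i\le l$, each band is the image of at most $r^{l-i}$ of them. A value lies in at most two bands, and $g_j$ is injective on intervals of generation $j$. So for all $i\le l$, a level set of $g_j$ meets at most $4r^{l-i}=4(M^{l-i})^{1-\alpha}$ intervals of generation $l$ within one of generation $i$.

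Fix $j\ge1$, let $h=M^{-j}$, and divide $X$ into cells of side $h$. Each band of generation $j$ has length $h^\alpha$ and is the image of $r^j$ intervals. Declare $\lfloor r^j/2\rfloor$ of these intervals \df{active}. A cell is active if its projection on the first coordinate is active. At least $h^{-d}/3$ cells are active.

Let $\phi(x)=\frac12\min_i\min\{x_i,1-x_i\}$. Choose $\sigma_Q\in\{0,1\}$ for each active cell $Q$, and set $\sigma_Q=0$ for the others. On the cell $Q=z+[0,h]^d$, define
\[
u_\sigma(x)=g_j\big(x_1+\sigma_Q\,h\,\phi((x-z)/h)\big).
\]
The perturbation of $x_1$ is $\frac12$-Lipschitz and vanishes on the boundaries of cells. So $u_\sigma$ is the composition of $x\mapsto g_j(x_1)$ with a homeomorphism of $X$ that preserves cells and distorts distances by a factor of at most $2$. By the count above, we can fix $C_0$, depending only on $M$ and $d$, so that every $u_\sigma$ represents a member of $\T$, for every $j$.

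\emph{The lower bounds.} For an active cell $Q$, let $W_Q$ be the set of pairs $(x,y)$ such that $x\in Q$, $y$ is in an inactive cell, and $g_j(y_1)$ is strictly between the two possible values of $u_\sigma(x)$. These values differ by $h^\alpha\phi((x-z)/h)$. The inactive cells contribute a density of at least $1/2$ to the distribution of $g_j(y_1)$. So $\mu^2(W_Q)\ge ch^{d+\alpha}$. The sets $W_Q$ overlap only in null sets, and $\sum_Q\mu^2(W_Q)\ge ch^\alpha$. The ranking of a pair in $W_Q$ depends only on $\sigma_Q$, and is reversed when $\sigma_Q$ changes.

All the $u_\sigma$ agree on the vertices of the grid, so they rationalize a common $h$-fine dataset. Comparing $\sigma=0$ with the choice $\sigma_Q=1$ on all active cells gives $e_\T(h)\ge ch^\alpha$. Since $e_\T$ is nondecreasing, the bound extends to all $h\le1$.

Finally, take the least $j\ge1$ with $nh^{d+\alpha}\le1/4$, and draw the $\sigma_Q$ independently and uniformly. Apart from a null event, $\sigma_Q$ can affect an answer only if one alternative is in $Q$ and the other is in a cell with the same band. The sample contains such a pair with probability at most $2nh^{d+\alpha}\le1/2$. When it does not, the data are independent of $\sigma_Q$. So any estimator errs on each pair in $W_Q$ with probability at least $1/4$. Its expected disagreement, averaged over $\sigma$, is at least $ch^\alpha\ge c'n^{-\alpha/(d+\alpha)}$.
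\end{proof}

\section{Proof of Theorem~\ref{thm:algebraic} and Proposition~\ref{prop:behrend}}

We use the following standard facts (Bochnak, Coste and Roy, 1998, Chapter 2; van den Dries, 1998, Chapters 3, 6 and 7).
\begin{itemize}
\item Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set of positive measure has nonempty interior. A semialgebraic correspondence with nonempty values has a semialgebraic selection.
\item A positive semialgebraic function of $t>0$ exceeds some power of $t$ near zero. A semialgebraic map on $X$ is $C^1$ outside a closed null set.
\item The sets in a semialgebraic family have a bounded number of connected components. In a semialgebraic family of functions on intervals, removing a bounded number of points makes each function $C^1$ and monotone on each remaining piece.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:algebraic}]
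If $I$ is an indifference set of a member of $\T$, then $I^k$ is disjoint from $S$. This is the only property of $\T$ that we use.

\emph{Step 1: selecting tests.} For $t>0$, let $\rho(t)$ be the supremum of the $s\le1$ with the following property: for every $x\in X$, some point of $B(x,t)^k$ is the center of an open cube of radius $s$ contained in $S$. Cover $X$ by finitely many balls $U$ of radius $t/2$. By local power, each $S\cap U^k$ has nonempty interior, so $\rho(t)>0$. The function $\rho$ is semialgebraic. Hence there are an integer $p\ge2$ and $t_0\le1/2$ such that $\rho(t)>t^p$ for $t\le t_0$.

Select maps $f^1_t,\dots,f^k_t:X\to X$, jointly semialgebraic in $(x,t)$ for $t\le t_0$, such that $f^i_t(x)\in B(x,t)$ and $S$ contains the open cube of radius $t^p$ centered at $(f^1_t(x),\dots,f^k_t(x))$. Then for every indifference set $I$ and every $x$,
\begin{equation}\label{eq:escape}
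f^i_t(x)\notin B(I,t^p)\quad\text{for some }i.
\end{equation}

\emph{Step 2: the selections do not concentrate measure.} Write $f=f^i_t$. There is $N$, independent of $i$ and $t$, with two properties. Each fiber of $f$ has at most $N$ components. On each line parallel to an axis, each coordinate of $f(x)-x$ consists of at most $N$ monotone $C^1$ pieces.

These coordinates are bounded by $t$ in absolute value. By Fubini's theorem, the absolute value of each entry of $Df-\mathrm{Id}$ therefore has integral at most $2Nt$ over $X$. Let $V$ be the open set of interior points of $X$ near which $f$ is $C^1$ and at which $Df-\mathrm{Id}$ has operator norm less than $1/2$. By Markov's inequality, $\mu(X\setminus V)\le Ct$.

On $V$ we have $|\det Df|\ge2^{-d}$. So each point of $V$ is isolated in its fiber, and $f$ is at most $N$-to-one on $V$. The change of variables formula gives, for every Borel $A\subseteq X$,
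\begin{equation}\label{eq:pullback}
\mu(f^{-1}(A))\le2^dN\mu(A)+Ct.
\end{equation}

\emph{Step 3: iteration.} Let $W=B(I,t^p)$ and $W'=B(I,2t)$. If $x\in W$, then every $f^i_t(x)$ is in $W'$. By \eqref{eq:escape}, one of them is in $W'\setminus W$. With $L=k2^dN$, inequality \eqref{eq:pullback} yields
\[
\mu(W)\le L\big(\mu(W')-\mu(W)\big)+Ct.
\]
Set $\theta=L/(L+1)<1$. Rearranging, and taking the supremum over $I$, gives $\omega_\T(t^p)\le\theta\,\omega_\T(2t)+Ct$.

Define $t_{j+1}=t_j^p/2$. Then $\omega_\T(2t_{j+1})\le\theta\,\omega_\T(2t_j)+Ct_j$, and $t_0^{(p+1)^j}\le t_j\le2^{-p^j}$. The upper bound on $t_j$ makes $\sum_j\theta^{-j}t_j$ finite, so $\omega_\T(2t_j)\le C\theta^j$. The lower bound then gives $\omega_\T(h)\le C(\log(1/h))^{-\beta}$ for small $h$, with $\beta=\log(1/\theta)/\log(p+1)$. Theorem~\ref{thm:general} completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:behrend}]
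Call $x<y<z$ \df{nearly equidistant} if $|x+z-2y|<(z-x)^2/2$. The axiom forbids six mutually indifferent alternatives $x^1<\dots<x^6$ in which every three consecutive ones are nearly equidistant. The forbidden configurations include a neighborhood of each arithmetic progression, so the axiom has local power.

Behrend (1946) shows that, for $n\ge2$, the set $\{1,\dots,n\}$ has a subset with no three distinct terms in arithmetic progression and with at least $n\exp(-C\sqrt{\log n})$ elements. Start from $E_0=[0,1/2]$ and $L_0=1/2$. Given a union $E_{j-1}$ of intervals of length $L_{j-1}$, divide each interval into $n_j=1/L_{j-1}$ equal slots. Select the slots indexed by a Behrend set, and keep the first tenth of each. This defines a union $E_j$ of closed intervals of length $L_j=L_{j-1}^2/10$, whose endpoints are multiples of $L_j$. Since $\log n_j$ at least doubles at each stage,
\[
\mu(E_j)\ge\exp\big(-C\sqrt{\log(1/L_j)}\big).
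\]

Let $x<y<z$ be points of $E_j$ that are not all in one of its intervals. At the first stage $i$ that separates them, we have $z-x\le L_{i-1}$. Their slot indices $a\le b\le c$ are not all equal, so $a+c\ne2b$. Hence $|x+z-2y|\ge0.8L_{i-1}^2$, and the points are not nearly equidistant.

Let $u(x)=x$ outside $E_j$. On each interval of $E_j$, let $u$ be linear on each half, agree with $x$ at the endpoints, and equal $2$ at the midpoint. A level set of $u$ has at most one point outside $E_j$, and at most two in each interval of $E_j$. Among any six of its points, three consecutive ones therefore lie in $E_j$ and not in a single interval. So $u$ obeys the axiom.

The utility $v(x)=x$ also obeys the axiom. The two utilities agree on all multiples of $L_j$, so they rationalize a common $L_j$-fine dataset. They disagree on $(x,y)$ whenever $x$ is in the middle half of an interval of $E_j$ and $y\in(1/2,1)$. Thus $e_\T(L_j)\ge\mu(E_j)/4$.
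\end{proof}

\end{document}
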